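# CENSORED LIFETIMES WHEN THE UNKNOWN SAMPLING BIAS REACTS TO THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entry into a survival study and exit from it may depend on the deaths already seen. The sampling bias is then random as well as unknown, and the martingale structure in age is lost. We consider a bounded hazard rate on a compact age interval, and at most $n$ subjects recruited and censored by an arbitrary non-anticipating rule. Let $O(x)$ be the number at risk at age $x$. Without feedback, a bound on $\int n/(O\vee1)$ suffices for root-$n$ estimation of the lifetime distribution. We show that with feedback the critical exponent is two instead of one. Under a fixed, large enough bound on $\int (n/(O\vee 1))^p$, with $1<p\le2$, the minimax rate in probability for hazards of Hölder regularity $\alpha\geq0$ is
$$n^{-\frac{p+\alpha(p+1)}{p+2+2\alpha(p+1)}},$$
whether or not the rule is known. It is slower than $n^{-1/2}$ for every $p<2$ and every $\alpha$. A single estimator attains it, together with the usual $\mathbb L^2$ rates for the hazard and the density. This estimator needs upper bounds on the regularity and on the radius of the class, but neither the rule nor $p$ nor $\alpha$. If $n/(O\vee1)$ has a deterministic limit in $\mathbb L^2$, a clipped Nelson–Aalen estimator has the classical Gaussian limit.

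AMS Classification: 62G05; 62N01; 62C20.

**Keywords.** Adaptive estimation. Biased data. Lexis diagram. Feedback. Two time scales. Minimax rate.

## 1. Introduction

We are concerned with the estimation of the hazard rate $\lambda$, the density $f$ and the distribution function $F$ of a lifetime, from a censored sample whose selection mechanism is unknown. The mechanism is only required not to foresee deaths.

Brunel, Comte & Guilloux (BCG in the sequel) obtained adaptive estimators of $\lambda$ and $f$ without knowing the bias function. They work in the Lexis diagram, after Keiding (1990), Lund (2000) and Guilloux (2006), and replace knowledge of the bias by assumptions on data collection. Births are Poisson, the sampling region is fixed, censoring is independent, and the bias is bounded below. The records are then independent and identically distributed (i.i.d.).

Actual collection often reacts to its own results. A full retirement home admits a newcomer when a resident dies, a failed component is replaced, and a trial changes its recruitment after an interim analysis. Such decisions are taken in calendar time, whereas $\lambda$ is a function of age. The number $O(x)$ at risk at age $x$ may thus depend on deaths at greater ages. The Nelson–Aalen error is then no longer a martingale in age, and the usual justification of the Greenwood–Aalen variance $\int\lambda/O$ disappears.

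This difficulty with two time scales is an old one, see Sellke & Siegmund (1983) and Andersen *et al.* (1993, Chapter X). Gaussian limits were recovered by Gill (1980, 1981) and Murphy (1995) in settings where $O/n$ stabilizes at a positive limit. Among recent sequential results, the bands of Musta & Patilea (2026) concern i.i.d. records, and those of Hultberg *et al.* (2026) for censored data use a known censoring law. In linear regression, Khamaru *et al.* (2021) and Lattimore (2023) showed that a sequential design can multiply the squared error of one coordinate by the dimension, see also Lin *et al.* (2023). Their covariates may point in arbitrary directions. A survival study is much more constrained, since each subject contributes one interval of ages.

Our purpose is to determine how much of the classical theory survives arbitrary feedback. We measure the quality of the realized design by the observable condition
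$$\int_0^1\Big(\frac n{O(x)\vee1}\Big)^p dx\le K. \tag{$M_p$}$$
The case $p=1$ is an empirical form of Woodroofe (1985)'s condition, and it gives root-$n$ estimation of $F$ in the absence of feedback. For bounded hazards and $p>1$, we prove the following.

- The usual adaptive $\mathbb L^2$ rates for $\lambda$ and $f$ over Hölder balls remain attainable.
- For $F$, the squared error is controlled by $n\int O^{-2}$, up to terms accounting for very small risk sets. The rate is $n^{-1/2}$ when $p\ge2$.
- When $1<p<2$ and $K$ is large enough, a power of $n$ is lost at every finite regularity, although the Greenwood–Aalen variance is of order $1/n$. We find the exact order, with no logarithmic gap. The lower bound uses a deterministic protocol disclosed to the statistician, so the loss is due to feedback and not to ignorance of the bias.

Section 2 sets up the model. Section 3 contains the estimators and the theorems. The least favourable protocol is described in Section 4, and Section 5 is devoted to the proofs.

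## 2. Bias and censoring model

### 2.1. The sampling model.

Ages are restricted to $A=(0,1]$, and a subject reaching age $1$ is censored. We put $\Lambda(x)=\int_0^x\lambda$, so that $F=1-e^{-\Lambda}$ and $f=\lambda e^{-\Lambda}$. All norms are taken over $A$, and $|B|$ is the Lebesgue measure of $B$.

Let $(\mathcal F_t)_{t\ge0}$ be a filtration in calendar time satisfying the usual conditions. A *scheme of size $n$* specifies, for $i=1,\dots,n$, an entry date $e_i$ and an exit date $t_i\ge e_i$, which are stopping times. It also specifies an $\mathcal F_{e_i}$-measurable birth date $\sigma_i\le e_i$, with $t_i\le\sigma_i+1$, and a death indicator $\delta_i$. Subjects with $e_i=\infty$ never enter and are omitted from all sums. We assume that the counting processes $t\mapsto\delta_i\mathbb 1_{\{t_i\le t\}}$ are adapted, have no common jumps, and have intensities
$$\mathbb 1_{\{e_i<t\le t_i\}}\,\lambda(t-\sigma_i). \tag{1}$$
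The observations are $(\sigma_i,a_i,Z_i,\delta_i)$, where $a_i=e_i-\sigma_i$ and $Z_i=t_i-\sigma_i$ are the ages at entry and at exit.

### 2.2. Two examples.

*Fixed Lexis region.* Given the sample size, the model of BCG satisfies (1). It suffices to put the birth dates and censoring variables in $\mathcal F_0$ and to start the clock at the first entry. Under their assumptions $O/n$ converges uniformly to a function bounded below. Hence each $(M_p)$ holds, for a suitable $K$, with probability tending to one.

*Monitored study.* The ages recruited, the replacement of the dead, the withdrawals and the closing date may all be chosen in view of the deaths so far. Condition (1) still holds.

### 2.3. Counting processes for the estimation.

With $\varepsilon_x$ the Dirac mass at $x$, let
$$O(x)=\sum_i\mathbb 1_{\{a_i<x\le Z_i\}},\qquad D=\sum_i\delta_i\varepsilon_{Z_i}.$$
Order the subjects by birth date, breaking ties by index. This is the order in which they reach any given age. Let $R_i(x)$ be the rank of subject $i$ among the $O(x)$ subjects at risk at age $x$. For integers $0\le j\le\log_2n$, put
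$$y_j=n2^{-j},\qquad O_j=O\wedge\lfloor y_j\rfloor,\qquad D_j=\sum_i\delta_i\mathbb 1_{\{R_i(Z_i)\le y_j\}}\varepsilon_{Z_i}.$$
Thus $(D_j,O_j)$ retains the first $\lfloor y_j\rfloor$ passages through each age, much as one retains the first pulls of an arm in bandit theory. It coincides with $(D,O)$ on $\{O\le y_j\}$. The residual measures of a candidate hazard $g$ are
$$M_j^g(B)=D_j(B)-\int_BgO_j.$$

## 3. Estimation procedure

### 3.1. Assumptions on the model.

Fix $L\ge2$ and an integer $r\ge1$, and let $n\ge3$. For $0\le\alpha\le r$, let $\mathcal H_\alpha$ be the set of Borel functions $g:A\to[0,L]$ such that, on every interval $I\subset A$, $g$ is uniformly within $L|I|^\alpha$ of a polynomial of degree less than $r$. These Hölder classes decrease with $\alpha$. The class $\mathcal H_0$ consists of all hazards bounded by $L$.

### 3.2. Description of the test sets.

A *cell of depth $l$* is an interval $((b-1)2^{-l},b2^{-l}]$ with $b\in\{1,\dots,2^l\}$. For $B\subset A$, let $T_l(B)$ be the number of cells of depth at most $l$ that meet $B$.

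Fix $u\ge1$ and put $\kappa=5u\sqrt L$. We say that $g$ *fits the data* if
$$|M_j^g(W)|\le\kappa\big(\sqrt{y_j|W|\tau}+\tau\big),\qquad \tau=T_l(W)+j, \tag{2}$$
for all $j$, all $l\ge0$ and all nonempty unions $W$ of cells of depth $l$.

**Lemma 3.1.** *Let $\lambda\in\mathcal H_0$, and let $\Omega_u$ be the event that $\lambda$ satisfies all the inequalities (2) with $\kappa-1$ in place of $\kappa$. For every scheme, $\mathbb P(\Omega_u)\ge1-e^{-u}$.*

### 3.3. Definition of the estimators.

For each multiple $\beta$ of $1/\log n$ in $[0,r]$, fix a sequence in $\mathcal H_\beta$ that is dense for the $\mathbb L^1$ norm. Take the largest $\beta$ for which some term fits the data, and let $\hat\lambda$ be the first such term. If there is none, put $\hat\lambda=0$. Then define
$$\hat\Lambda(x)=\int_0^x\hat\lambda,\qquad\hat F=1-e^{-\hat\Lambda},\qquad\hat f=\hat\lambda e^{-\hat\Lambda}.$$
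Selecting the simplest function whose residuals pass a multiscale test is an established principle, see Davies & Kovac (2001). The penalty $\tau$ is a code length, as are the weights of Barron *et al.* (1999).

We also consider the clipped Nelson–Aalen estimators
$$\hat\Lambda_k(x)=\int_{(0,x]}\frac{dD}{O\vee k},\qquad1\le k\le n.$$

**Remark 3.1.** Clipping matters even under $(M_2)$. Suppose that the first subject dies at age $x_0$ and that all later ones are kept out of an age interval of length $n^{-3}$ around $x_0$. The ordinary Nelson–Aalen estimator then has a jump of size one. Guilloux's version, with denominator $O+n\epsilon_n$ and $\sqrt n\,\epsilon_n\to0$, has a jump of larger order than $n^{-1/2}$.

### 3.4. Risk bounds.

The first result requires nothing of the design, and its right-hand side is observable.

**Theorem 3.1.** *There is a constant $C=C(L,u)$ such that, for every scheme and every $\lambda\in\mathcal H_0$, we have on $\Omega_u$, for all $1\le k\le n$,*
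$$\|\hat\Lambda_k-\Lambda\|_\infty+\|\hat\Lambda-\Lambda\|_\infty\le C\Big\{\Big(n\int_A\frac{dx}{(O\vee k)^2}\Big)^{1/2}+\frac n{k^2}+|\{O<k\}|\Big\}.$$

To state the rates, put
$$\gamma(p,\alpha)=\frac{p+\alpha(p+1)}{p+2+2\alpha(p+1)}\quad\text{for }1<p\le2,\qquad\gamma(p,\alpha)=\frac12\quad\text{for }p\ge2.$$

**Theorem 3.2.** *Let $p>1$, $K\ge1$ and $0\le\alpha\le r$. There is a constant $C=C(L,r,u,p,K,\alpha)$ with the following property. For every scheme and every $\lambda\in\mathcal H_\alpha$, on the event that $\Omega_u$ and $(M_p)$ both hold,*
$$\|\hat\lambda-\lambda\|_2+\|\hat f-f\|_2\le Cn^{-\alpha/(2\alpha+1)}, \tag{3}$$
$$\|\hat F-F\|_\infty\le\|\hat\Lambda-\Lambda\|_\infty\le Cn^{-\gamma(p,\alpha)}. \tag{4}$$

The rate in (3) is already optimal for complete i.i.d. data. The rate in (4) is optimal too.

**Theorem 3.3.** *Let $1<p\le2$ and $0\le\alpha\le r$. There are constants $K_0,c>0$ and, for each large $n$, a scheme of size $n$, given by a nonrandomized rule that does not depend on $\lambda$, such that:*

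*1) condition $(M_p)$ holds with $K=K_0$ with probability tending to one, uniformly over $\lambda\in\mathcal H_0$;*

*2) with the infimum taken over all estimators, which may use the rule,*
$$\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{\lambda\in\mathcal H_\alpha}\mathbb P_\lambda\big(|\tilde F-F(1)|\ge cn^{-\gamma(p,\alpha)}\big)\ge\frac1{12}.$$

Consider the smallest radius that some estimator of $F$ can guarantee, in the sense that the event "$(M_p)$ holds and the uniform error exceeds this radius" has probability at most $1/20$ for all schemes and all $\lambda\in\mathcal H_\alpha$. For $1<p\le2$ and $K\ge K_0$, Theorem 3.2 with $u=3$ and Theorem 3.3 show that this radius has exact order $n^{-\gamma(p,\alpha)}$. The order is unchanged if the estimator may depend on the scheme.

For comparison, suppose that there is no feedback. The process $\int_{(0,x]}\mathbb 1_{\{O>0\}}O^{-1}dM_0^\lambda$ is then a martingale in $x$. Under $(M_1)$ its predictable variation is at most $LK/n$, and $|\{O=0\}|\le K/n$. The rate is therefore $n^{-1/2}$ for every $p\ge1$, with no smoothness. With feedback and $p=3/2$, it is $n^{-3/7}$ for bounded hazards and $n^{-13/27}$ for $\alpha=2$.

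At the threshold $p=2$, stability of the design restores the classical limit, including its variance. Let $\hat k$ be the smallest minimizer of $n/k^2+|\{O<k\}|$ over the integers $1\le k\le n^{4/5}$.

**Theorem 3.4.** *Fix $\lambda\in\mathcal H_0$ and a sequence of schemes. Assume that $\|n/(O\vee1)-1/\Phi\|_2\to0$ in probability, for a deterministic $\Phi:A\to(0,1]$ with $1/\Phi\in\mathbb L^2$. Then $\sqrt n(\hat\Lambda_{\hat k}-\Lambda)$ converges weakly, for the uniform norm, to a continuous centered Gaussian martingale with variance function $\int_0^x\lambda/\Phi$.*

**Remark 3.2.** Unlike the oracle inequalities of BCG, our bounds hold in probability and use a known radius $L$. The estimators $\hat\Lambda_k$ are immediate to compute, but we give no efficient algorithm for $\hat\lambda$. The minimax rates for $p\le1$ are not determined here.

## 4. An example: the least favourable protocol

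The protocol first watches for an excess of deaths on a large number of Cantor-like sets of ages. It stops as soon as one of them becomes plausible, before the matter is settled. It then follows many subjects at all ages outside that set. This is a worst case, not a model of an ordinary study.

The stopping rule is borrowed from threshold decoding with feedback (Polyanskiy *et al.* (2011)). The control of overlaps between random sets is in the spirit of Arias-Castro *et al.* (2008).

*Parameters.* Fix an integer $q$ with $q^{p-1}\ge16$, and put $m=\lfloor n/(8q+2+3L)\rfloor$. Let $J$ be the smallest integer for which $s=(2q)^J$ satisfies $s^{p+2+2\alpha(p+1)}\ge m$. Put
$$h=s^{-(p+1)},\qquad k=\lceil m/s\rceil.$$
For large $n$ we have $k\le2m/s$ and $kh^{2\alpha+1}\asymp1$.

*Trees.* Start from $C_J=(0,(16q^2)^Jh]$. Since $8q\le q^p/2$, its length is at most $2^{-J}$. To pass from $C_l$ to $C_{l-1}$, cut each constituent interval into $2q$ equal blocks, cut each block into $8q$ equal parts, and keep one part per block. A *tree* $\omega$ is a system of such choices. The set $C_l=C_l(\omega)$ consists of $(2q)^{J-l}$ intervals, and
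$$|C_l|=(8q)^ls^{-p}. \tag{5}$$
The $s$ intervals of $C_0$ have length $h$ and are called leaves.

*Hazards.* Fix a nonzero $C^\infty$ function $\psi\ge0$ supported in $(0,1)$, and put
$$\lambda_\omega(x)=1+ah^\alpha\sum_{\text{leaves }(b,b+h]}\psi\Big(\frac{x-b}h\Big).$$
For a small enough constant $a>0$, we have $\lambda_\omega\le2$ and $\lambda_\omega\in\mathcal H_\alpha$. Indeed, one can approximate $\lambda_\omega$ by $1$ on intervals longer than $h$, and by a Taylor polynomial on shorter ones. We also take $a$ so small that
$$\theta:=2ka^2h^{2\alpha+1}\|\psi\|_2^2\le1.$$
The number $H=k\int_A(\lambda_\omega\log\lambda_\omega-\lambda_\omega+1)$ does not depend on $\omega$, and $H\asymp s$. Put $N=\lceil e^{3H/2}\rceil$. The protocol uses a fixed list $\omega_1,\dots,\omega_N$, chosen in Section 5.5.

*First stage.* During $(b-1,b]$, for $b=1,\dots,2k$, keep exactly one subject born at date $b-1$ under observation. A subject who dies is replaced at once by another of the same age. Let $\mathcal L_\omega(t)$ be the likelihood ratio of $\lambda_\omega$ to the constant hazard $1$ at date $t$. Stop at the first date $t^*\in[k,2k]$ at which some $\mathcal L_{\omega_\nu}(t^*)\ge4N$, and select the smallest such $\nu$. If there is no such date, put $t^*=2k$ and select $\nu=1$.

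*Second stage.* Use the sets $C_l$ of the selected tree, and subjects born at date $2k$, again replacing the dead at once. Keep nobody at risk at ages in $C_0$, exactly $kq^l$ subjects at ages in $C_l\setminus C_{l-1}$ for $1\le l\le J$, and exactly $m$ at ages outside $C_J$.

The study is closed if it ever calls for more than $n$ subjects.

## 5. Proofs

The sign $\lesssim$ hides constants depending only on the fixed parameters of the statement being proved. In Sections 5.2 and 5.3 these are $L$ and $u$.

### 5.1. Proof of Lemma 3.1.

For $e_i<t\le t_i$, the rank $R_i(t-\sigma_i)$ is the sum over $i'$ of the indicators of
$$\{e_i<t\}\cap\{i'\text{ is ordered no later than }i\}\cap\{e_{i'}<t-(\sigma_i-\sigma_{i'})\le t_{i'}\}.$$
On this event $\sigma_{i'}\le\sigma_i$, so both subjects have entered before $t$ and the event belongs to $\mathcal F_t$. Its indicator is left-continuous in $t$, hence predictable.

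By (1), for fixed $W$, the variable $D_j(W)$ is therefore the terminal value of a counting process in calendar time. Its compensator is continuous, with terminal value $\int_W\lambda O_j\le Ly_j|W|$. Bernstein's inequality for counting processes, which follows from the usual exponential supermartingale, gives
$$\mathbb P\Big(|M_j^\lambda(W)|>\sqrt{2Ly_j|W|x}+x/3\Big)\le2e^{-x}.$$
Take $x=5u\tau$, and note that $\kappa-1\ge4u\sqrt L$ exceeds both $\sqrt{10Lu}$ and $5u/3$.

A pair $(l,W)$ with $T_l(W)=T$ is determined by a rooted binary tree with $T$ nodes, and there are at most $4^T$ such trees. Hence
$$\mathbb P(\Omega_u^c)\le2\sum_{j\ge0}\sum_{T\ge1}4^Te^{-5u(T+j)}\le e^{-u}.\qquad\square$$

### 5.2. A deterministic inequality.

Call a family $(\mu_j)_{0\le j\le\log_2n}$ of finite signed measures on $A$ *admissible* if

- (a) it satisfies (2), with $\mu_j$ in place of $M_j^g$ and $2\kappa$ in place of $\kappa$;
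- (b) $\mu_j(B)\ge-Ly_j|B|$ for all Borel sets $B$;
- (c) $\mu_j$ and $\mu_0$ coincide on $\{O\le y_j\}$.

In this subsection, intervals are open on the left and closed on the right.

**Lemma 5.1.** *Let $(\mu_j)$ be admissible and $S\ge1$. If $B$ is a union of at most $S$ intervals and $T_l(B)+j\le S$, then*
$$|\mu_j(B)|\lesssim S\big(\sqrt{y_j2^{-l}}+1\big).$$

*Proof.* Put $v=y_j2^{-l}$. For $d\ge0$, let $B^d$ be the union of the cells of depth $l+d$ that meet $B$. Since $|B^0|\le S2^{-l}$, (a) gives $|\mu_j(B^0)|\lesssim S(\sqrt v+1)$.

Call a cell mixed if it meets both $B$ and its complement. There are at most $2S$ mixed cells at each depth, and their ancestors are mixed. Let $W^d$ be the union of the mixed cells of depth $l+d$. The set $B^d\setminus B^{d+1}$ consists of at most one child of each of these cells. Both sets thus have measure at most $2S2^{-l-d}$ and penalty $\tau\le3S(d+1)$. By (a),
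$$|\mu_j(W^d)|+|\mu_j(B^d\setminus B^{d+1})|\lesssim S\big(\sqrt{v2^{-d}(d+1)}+d+1\big).$$

Let $d^*$ be the first $d\ge0$ with $v2^{-d}\le1$. The set $B^{d^*}\setminus B$ lies in $W^{d^*}$. Applying (b) to it and to its complement in $W^{d^*}$, we get
$$|\mu_j(B^{d^*}\setminus B)|\le|\mu_j(W^{d^*})|+2LS.$$
Summing these bounds gives $|\mu_j(B)|\lesssim S(\sqrt v+(d^*+1)^2)\lesssim S(\sqrt v+1)$. $\square$

The number of subjects restricts the geometry of the level sets $B_y=\{x\in A:O(x)\le y\}$. Let $s(y)$ be the number of components of $B_y$. Each component that does not end at $1$ ends at an upward jump of $O$ across $y$. These jumps total at most $n$, so
$$\int_0^ns(y)\,dy\le2n,\qquad s(y)=1\ \text{ for }y\ge n. \tag{6}$$
Moreover,
$$B_y\text{ meets at most }2s(y)+2^l|B_y|\text{ cells of depth }l. \tag{7}$$

**Proposition 5.1.** *Let $(\mu_j)$ be admissible, and let $1\le k\le z=y_{j_0}$. Then*
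$$\sup_x\Big|\int_{(0,x]}\Big(\frac1{O\vee k}-\frac1{O\vee z}\Big)d\mu_0\Big|\lesssim\Big(n\int_A\frac{1\wedge(z/O)}{(O\vee k)^2}\Big)^{1/2}+\frac n{k^2}. \tag{8}$$
*Moreover, for $1\le k\le n$,*
$$\sup_x\Big|\int_{(0,x]}\frac{d\mu_0}{O\vee k}\Big|\lesssim\Big(n\int_A\frac1{(O\vee k)^2}\Big)^{1/2}+\frac n{k^2}. \tag{9}$$

*Proof. Step 1: Regularization.* Put $U_j=B_{y_j}$, and let $\bar s_j$ be the mean of $s(y)$ over $(y_j/2,y_j]$. Define
$$b_j=\sum_{i=0}^j8^{i-j}|U_i|,\qquad S_j=\sum_{i=0}^j2^{(j-i)/2}(1+\bar s_i).$$
Then $b_0=1$, $|U_j|\le b_j\le8/7$ and $b_{j-1}\le8b_j$. Also $S_j\ge\max(j+1,\bar s_j)$ and $S_j\ge\sqrt2S_{j-1}$. By (6),
$$\sum_jy_jS_j\lesssim n\sum_i2^{-i}(1+\bar s_i)\lesssim n. \tag{10}$$
Let $l_j$ be the smallest integer $l\ge0$ with $2^lb_j\ge S_j$. Then $S_j\le2^{l_j}b_j\le2S_j$.

*Step 2: The cost of locating the level sets.* We claim that
$$T_{l_j}(U_j)\lesssim S_j. \tag{11}$$
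The nesting of the sets $U_j$ is what avoids a logarithmic factor here.

First, $T_{l_0}(U_0)\le4S_0$. For $j\ge1$, choose $y\in(y_j,y_{j-1}]$ with $s(y)\le S_{j-1}$. Since $U_j\subset B_y\subset U_{j-1}$, applying (7) at depths greater than $l_{j-1}$ yields
$$T_{l_j}(U_j)\le T_{l_{j-1}}(U_{j-1})+2S_{j-1}(l_j-l_{j-1})_++2^{l_j+1}b_{j-1}.$$
We have $(l_j-l_{j-1})_+\le2^{l_j-l_{j-1}}\le16S_j/S_{j-1}$ and $2^{l_j+1}b_{j-1}\le32S_j$. The increment is thus at most $64S_j$, and (11) follows from the geometric growth of $S_j$.

*Step 3: Integration over the levels.* Let $y\in(y_j/2,y_j]$. Apply Lemma 5.1 to $B_y\cap(0,x]$, with $l=l_j$ and with $S$ a constant multiple of $S_j+s(y)$. By (c) and (11),
$$\sup_x|\mu_0(B_y\cap(0,x])|\lesssim(S_j+s(y))\big(\sqrt{y_jb_j/S_j}+1\big).$$
Now
$$\frac1{O\vee k}-\frac1{O\vee z}=\int_k^z\mathbb 1_{B_y}\frac{dy}{y^2}.$$
With sums over the $j$ such that $k\le y_j\le z$, the left side of (8) is therefore bounded by a constant times
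$$\sum_j\Big(\sqrt{\frac{S_jb_j}{y_j}}+\frac{S_j}{y_j}\Big)\lesssim\Big(n\sum_j\frac{b_j}{y_j^2}\Big)^{1/2}+\frac n{k^2},$$
by the Cauchy–Schwarz inequality and (10). Since $b_j/y_j^2=\sum_{i\le j}2^{i-j}|U_i|/y_i^2$, we have
$$\sum_j\frac{b_j}{y_j^2}\le2\sum_{i:\,y_i\ge k}\Big(1\wedge\frac z{y_i}\Big)\frac{|U_i|}{y_i^2}\le2\int_A\Big(1\wedge\frac zO\Big)\sum_{i:\,y_i\ge O\vee k}y_i^{-2}.$$
The last sum is at most $(4/3)(O\vee k)^{-2}$, which proves (8).

For (9), take $z=n$, so that $O\vee z=n$. Lemma 5.1 with $S=1$ and $l=j=0$ gives $|\mu_0((0,x])|/n\lesssim n^{-1/2}$, which is absorbed by the first term of (9). $\square$

### 5.3. Proof of Theorem 3.1.

We work on $\Omega_u$. Any $g$ with $\|g-\lambda\|_1\le1/n$ fits the data, because $|M_j^g(W)-M_j^\lambda(W)|\le1\le\tau$. Hence some term of the sequence in $\mathcal H_0$ fits, and so does $\hat\lambda$.

Put $\Delta=\hat\lambda-\lambda$, so that $|\Delta|\le L$. The family $(M_j^\lambda)$ is admissible, and so is the family $M_j^\lambda-M_j^{\hat\lambda}=\Delta O_j\,dx$. We have
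$$\hat\Lambda_k(x)-\Lambda(x)=\int_{(0,x]}\frac{dM_0^\lambda}{O\vee k}-\int_0^x\lambda\Big(1-\frac Ok\Big)_+, \tag{12}$$
$$\hat\Lambda(x)-\Lambda(x)=\int_0^x\frac{\Delta O}{O\vee k}+\int_0^x\Delta\Big(1-\frac Ok\Big)_+. \tag{13}$$
In each line, (9) bounds the first term, and the second is at most $L|\{O<k\}|$ in absolute value. $\square$

### 5.4. Proof of Theorem 3.2.

For $p>2$, $(M_p)$ implies $(M_2)$, so we may assume $p\le2$. By Markov's inequality,
$$|B_y|\le K(y/n)^p\qquad\text{for }y\ge1. \tag{14}$$
When $\alpha=0$, (3) is trivial. We assume $\alpha>0$ in Steps 1 and 2.

*Step 1: Sets on which the error is large.* As in Section 5.3, the selected $\beta$ is at least $\alpha-1/\log n$. For $|I|\ge1/n$ we have $|I|^\beta\le e|I|^\alpha$. On such an interval, $\Delta$ is thus within $4L|I|^\alpha$ of a polynomial of degree less than $r$.

For $2^l\le n$, put $\eta_l=20L2^{-l\alpha}$, and call a cell $Q$ of depth $l$ *bad* if $\sup_Q|\Delta|>\eta_l$. We show that every union $V$ of bad cells of depth $l$ satisfies
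$$n\,\eta_l^2\,|V|^{1+1/p}\lesssim T_l(V). \tag{15}$$

On a bad cell $Q$, the approximating polynomial $P$ has $\sup_Q|P|\ge4\eta_l/5$. The Markov inequality for polynomials gives $\sup_Q|P'|\le2r^2\sup_Q|P|/|Q|$. Fix $d$ with $2^d\ge4r^2$. Then $Q$ has a subcell of depth $l+d$ on which $|P|\ge2\eta_l/5$. On this subcell, $\Delta$ has constant sign and $|\Delta|\ge\eta_l/5$.

Take one such subcell in each cell of $V\neq\emptyset$, and let $W$ be the union of those with the more frequent sign. Then $|W|\asymp|V|$ and $T_{l+d}(W)\lesssim T_l(V)$. Let $j$ be the smallest integer with $K2^{-jp}\le|W|/2$, and put $y=n2^{-j}$. Then
$$y\asymp n|W|^{1/p},\qquad 1\le j\lesssim l+1\le T_l(V).$$
If $y\ge1$, (14) shows that $O_j\ge y/2$ on at least half of $W$. Property (a) for $\Delta O_j\,dx$ gives
$$\eta_l\,y|W|\lesssim\sqrt{y|W|T_l(V)}+T_l(V).$$
As $\eta_l\le20L$, this implies $\eta_l^2y|W|\lesssim T_l(V)$. The same inequality is trivial if $y<1$, and (15) is proved.

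*Step 2: The hazard rate and the density.* Let $v_l$ be the total length of the bad cells of depth $l$. If $v_l>0$, their union $V$ satisfies
$$T_l(V)\le\sum_{i\le l}\min(2^i,2^lv_l)\lesssim2^lv_l\log(e/v_l).$$
Since $p>1$, (15) gives
$$\eta_l^2v_l\lesssim\frac{2^l}n\,v_l^{1-1/p}\log(e/v_l)\lesssim\frac{2^l}n.$$
Let $l^*$ be the largest integer with $2^{l^*}\le n^{1/(2\alpha+1)}$. We have $|\Delta|\le\eta_0$, and a point where $\eta_l<|\Delta|\le\eta_{l-1}$ lies in a bad cell of depth $l$. Hence
$$\|\Delta\|_2^2\le\eta_{l^*}^2+\sum_{l=1}^{l^*}\eta_{l-1}^2v_l\lesssim n^{-2\alpha/(2\alpha+1)}.$$
Together with $|\hat f-f|\le|\Delta|+L\|\Delta\|_1$, this proves (3).

*Step 3: The error where few subjects are at risk.* Put
$$\epsilon=n^{-1/(p+2+2\alpha(p+1))},\qquad k=n\epsilon,\qquad h=\epsilon^{p+1}.$$
Then $kh^{2\alpha+1}=1$, $h\ge1/n$ and $\epsilon^ph^\alpha=n^{-\gamma(p,\alpha)}$. We claim that
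$$\int_{B_k}|\Delta|\lesssim\epsilon^ph^\alpha. \tag{16}$$
For $\alpha=0$ this follows from (14), so let $\alpha>0$.

Let $2^{-l}\ge h$, and put $z=n2^{-l/(p+1)}\ge k$. By (6), some $y\in[z,2z]$ has $s(y)\lesssim n/z$. By (7) and (14), the set $B_k\subset B_y$ meets at most a constant times $2^{l/(p+1)}$ cells of depth $l$. Summing over depths gives $T_l(B_k)\lesssim1/\epsilon$.

Let $V_l$ be the union of the bad cells of depth $l$ that meet $B_k$. Then $T_l(V_l)\le T_l(B_k)$, and (15) yields
$$|V_l|\lesssim\big(2^{2l\alpha}/k\big)^{p/(p+1)}=\epsilon^p(2^lh)^{2\alpha p/(p+1)}.$$
Splitting according to the size of $|\Delta|$, as in Step 2,
$$\int_{B_k}|\Delta|\lesssim h^\alpha|B_k|+\sum_{l:\,2^lh\le1}2^{-l\alpha}|V_l|\lesssim\epsilon^ph^\alpha\Big(1+\sum_{l:\,2^lh\le1}(2^lh)^{\alpha(p-1)/(p+1)}\Big).$$
The last sum is bounded, which proves (16).

*Step 4: The distribution function.* By $(M_p)$ and the identity $1/n=\epsilon^{p+2}h^{2\alpha}$,
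$$n\int_A(O\vee k)^{-2}\le Kn^{1-p}k^{p-2}=K\epsilon^{2p}h^{2\alpha},\qquad\frac n{k^2}=\epsilon^ph^{2\alpha}.$$
Inserting (9) and (16) in (13) gives $\|\hat\Lambda-\Lambda\|_\infty\lesssim\epsilon^ph^\alpha$. Since $t\mapsto e^{-t}$ is $1$-Lipschitz on $\mathbb R_+$, (4) follows. $\square$

### 5.5. Proof of Theorem 3.3.

We use the notation of Section 4 and analyse the protocol with an unlimited supply of subjects. The data of the protocol limited to $n$ subjects are a function of these data, so a lower bound for the former protocol applies to the latter.

*Step 1: Size of the study and condition $(M_p)$.* The second-stage risk curve is $\sum_{l=0}^Jd_l\mathbb 1_{A\setminus C_l}$, with integers $0\le d_l\le kq^{l+1}$ for $l<J$ and $0\le d_J\le m$. Here we used $kq^J\le2^{1-J}m\le m$. The set $A\setminus C_l$ has at most $2(2q)^{J-l}$ components, and $A\setminus C_J$ has one. Apart from replacements, the second stage thus needs at most
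$$m+\sum_{l<J}2kq^{l+1}(2q)^{J-l}\le m+4qks\le(8q+1)m$$
subjects. The first stage needs at most $2k\le m$.

The total exposure is at most $2m$, so the compensator of the number of deaths is at most $2Lm$. By Chebyshev's inequality, there are at most $3Lm$ deaths, except with probability at most $2/(Lm)$. In that case $n$ subjects suffice.

The first stage gives $O\ge k\ge m/s$ on $A$. By (5),
$$\int_A(m/O)^p\le1+\sum_{l=0}^J(8q)^ls^{-p}\,(s/q^l)^p\le1+\sum_{l\ge0}2^{-l}=3.$$
Since $n/m$ is bounded, 1) follows.

*Step 2: Choice of the list.* Draw two trees independently, all choices being uniform and independent. Their common intervals form a Galton–Watson process with offspring law $\mathrm{Bin}(2q,1/(8q))$. If $\xi$ has this law and $0\le t\le1$, then
$$\mathbb Ee^{t\xi}\le\exp\big((e^t-1)/4\big)\le e^{t/2}.$$
By iteration, the number $Y(\omega,\omega')$ of common leaves satisfies $\mathbb Ee^{\theta Y}\le\exp(2^{-J})$. There is therefore a deterministic list such that
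$$\frac1{N^2}\sum_{\nu\ne\nu'}e^{\theta Y(\omega_\nu,\omega_{\nu'})}\le\exp(2^{-J}). \tag{17}$$

*Step 3: The true tree is selected with a bounded overshoot.* Write $\mathbb P_\nu$ for the law under $\lambda_{\omega_\nu}$, $\mathbb P_0$ for the law under the hazard $1$, and $\mathcal L_\nu=\mathcal L_{\omega_\nu}$. For this step, prolong the first stage up to date $2k$. Its deaths form a Poisson process whose intensity is the periodic extension of the hazard.

Under $\mathbb P_\nu$, the variables $\log\mathcal L_\nu(k)$ and $\log\mathcal L_\nu(2k)$ have means $H$ and $2H$. Their variances are at most $2k\int_A\lambda_{\omega_\nu}\log^2\lambda_{\omega_\nu}\lesssim s$. As $H\asymp s\to\infty$ and $\log(4N)=3H/2+O(1)$,
$$\mathbb P_\nu\big(\mathcal L_\nu(k)<4N\le\mathcal L_\nu(2k)\big)\to1,\quad\text{uniformly in }\nu. \tag{18}$$

Still under $\mathbb P_\nu$, the process
$$\mathcal L_{\nu'}(t)\exp\Big(-\int_0^t(\lambda_{\omega_\nu}-1)(\lambda_{\omega_{\nu'}}-1)\Big)$$
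is a martingale, with the hazards extended periodically. Two leaves are equal or disjoint. So $\mathcal L_{\nu'}$ is a submartingale with mean $e^{\theta Y(\omega_\nu,\omega_{\nu'})}$ at date $2k$. Doob's inequality and (17) give
$$\frac1N\sum_\nu\mathbb P_\nu\Big(\max_{\nu'\ne\nu}\sup_{t\le2k}\mathcal L_{\nu'}(t)\ge4N\Big)\le\frac14+o(1). \tag{19}$$

Let $G_\nu$ be the event that $\nu$ is selected and $\mathcal L_\nu(t^*)\le8N$. The process $\mathcal L_\nu$ does not increase between deaths and at most doubles at a death. Hence $G_\nu$ occurs whenever the event in (18) occurs and the one in (19) does not. It follows that
$$\frac1N\sum_\nu\mathbb P_\nu(G_\nu)\ge\frac34-o(1).$$

*Step 4: Change of measure.* The events $G_\nu$ are disjoint. On $G_\nu$, the second stage observes only ages at which $\lambda_{\omega_\nu}=1$. The likelihood ratio $d\mathbb P_\nu/d\mathbb P_0$ of all the data is therefore $\mathcal L_\nu(t^*)\le8N$ on this event.

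Under every $\mathbb P_\nu$ with $\nu\ge1$, the value of $\Lambda(1)$ exceeds its value under $\mathbb P_0$ by the same amount $ash^{\alpha+1}\int\psi\asymp n^{-\gamma(p,\alpha)}$. The two corresponding values of $F(1)$ differ by some $\Gamma$ of the same order.

Given an estimator, let $\pi$ be the largest of its $N+1$ probabilities of erring by at least $\Gamma/2$. Let $E$ be the event that it is at least the midpoint of the two values. Then
$$\pi\ge\mathbb P_0(E)\ge\sum_\nu\mathbb P_0(E\cap G_\nu)\ge\frac1{8N}\sum_\nu\mathbb P_\nu(E\cap G_\nu)\ge\frac18\Big(\frac34-o(1)-\pi\Big).$$
Thus $\pi\ge1/12-o(1)$, which is 2). $\square$

### 5.6. Proof of Theorem 3.4.

*Step 1: The unweighted process.* Put $X_n(x)=n^{-1/2}M_0^\lambda((0,x])$. The assumption implies $\|O/n-\Phi\|_1\to0$ in probability. For a bounded deterministic $\varphi$, the variable
$$\exp\Big(\frac{\mathrm i}{\sqrt n}\int\varphi\,dD-\int(e^{\mathrm i\varphi/\sqrt n}-1)\lambda O\Big)$$
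is the terminal value of a bounded exponential martingale in calendar time, so it has mean one. Its exponent is
$$\mathrm i\int\varphi\,dX_n+\frac12\int\varphi^2\lambda\frac On,$$
up to an error bounded by a constant times $n^{-1/2}$. By bounded convergence, $\mathbb E\exp(\mathrm i\int\varphi\,dX_n)\to\exp(-\frac12\int\varphi^2\lambda\Phi)$.

An interval of length at most $2^{-l}$ has $T_l\le2(l+1)$. By Lemma 5.1, the increment of $X_n$ over any such interval is at most $C(L,u)(l+1)(2^{-l/2}+n^{-1/2})$ on $\Omega_u$. Since $u$ is arbitrary, $X_n$ is asymptotically equicontinuous. It thus converges weakly to a continuous Gaussian martingale $X$ with variance function $\int_0^x\lambda\Phi$.

*Step 2: Bounded weights.* Fix $\rho=2^{-j_0}$, and put $g_n=n/(O\vee\rho n)$. The sum of the supremum and the total variation of $g_n$ is at most $3/\rho^2$. Moreover $g_n\to g=1/(\Phi\vee\rho)$ in $\mathbb L^1$, in probability. By Helly's theorem, $g$ has a version obeying the same bound, and we use that version.

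Let $\tilde X_n$ be the linear interpolation of $X_n$ on the grid of mesh $2^{-l}$. Integration by parts gives
$$\sup_x\Big|\int_{(0,x]}(g_n-g)\,dX_n\Big|\lesssim\rho^{-2}\|X_n-\tilde X_n\|_\infty+2^l\|X_n\|_\infty\|g_n-g\|_1.$$
Letting $n\to\infty$ and then $l\to\infty$ shows that the left side tends to zero in probability. Integration of $g$ against a path is continuous for the uniform norm. Hence $\int_0^\cdot g_n\,dX_n$ converges weakly to $\int_0^\cdot g\,dX$. As $\rho\to0$, this process converges uniformly in probability to $\int_0^\cdot dX/\Phi$, by Doob's inequality.

*Step 3: Removal of the bound.* For $k=\lceil bn^{3/4}\rceil$ with $b>0$ fixed, the $\mathbb L^2$ convergence gives
$$|\{O<k\}|\le\frac{k^2}{n^2}\int_{\{O<k\}}\Big(\frac n{O\vee1}\Big)^2=o_{\mathbb P}(n^{-1/2}),$$
while $n/k^2\le b^{-2}n^{-1/2}$. Since $b$ is arbitrary, $n/\hat k^2+|\{O<\hat k\}|=o_{\mathbb P}(n^{-1/2})$.

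For large $n$ we have $\hat k\le\rho n$. By (12) and (8) with $z=\rho n$, on $\Omega_u$,
$$\Big\|\sqrt n(\hat\Lambda_{\hat k}-\Lambda)-\int_0^\cdot g_n\,dX_n\Big\|_\infty\le C(L,u)\Big(\int_A\Big(1\wedge\frac{\rho n}O\Big)\frac{n^2}{(O\vee1)^2}\Big)^{1/2}+o_{\mathbb P}(1).$$
The integral converges in probability to $\int_A(1\wedge\rho/\Phi)\Phi^{-2}$, which tends to zero with $\rho$. We conclude by letting $n\to\infty$, then $\rho\to0$, then $u\to\infty$. $\square$

## References

Andersen, P.K., Borgan, Ø., Gill, R.D. & Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

Arias-Castro, E., Candès, E.J., Helgason, H. & Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36**, 1726-1757.

Barron, A.R., Birgé, L. & Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301-413.

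Brunel, E., Comte, F. & Guilloux, A. Adaptive nonparametric strategies for censored lifetimes with unknown sampling bias. Preprint.

Davies, P.L. & Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**, 1-65.

Gill, R.D. (1980). Nonparametric estimation based on censored observations of a Markov renewal process. *Z. Wahrsch. Verw. Gebiete* **53**, 97-116.

Gill, R.D. (1981). Testing with replacement and the product limit estimator. *Ann. Statist.* **9**, 853-860.

Guilloux, A. (2006). Nonparametric estimation for censored lifetimes suffering from an unknown selection bias. Preprint LSTA 2006-4.

Hultberg, B., Zachariah, D. & Ribeiro, A.H. (2026). Anytime valid confidence bands for distribution functions. arXiv:2610.36149.

Keiding, N. (1990). Statistical inference in the Lexis diagram. *Philos. Trans. Roy. Soc. London Ser. A* **332**, 487-509.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. & Wainwright, M.J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

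Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proceedings of the 36th Conference on Learning Theory.*

Lin, L., Ying, M., Ghosh, S., Khamaru, K. & Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Lund, J. (2000). Sampling bias in population studies - How to use the Lexis diagram. *Scand. J. Statist.* **27**, 589-604.

Murphy, S.A. (1995). A central limit theorem for local martingales with applications to the analysis of longitudinal data. *Scand. J. Statist.* **22**, 279-294.

Musta, E. & Patilea, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.

Polyanskiy, Y., Poor, H.V. & Verdú, S. (2011). Feedback in the non-asymptotic regime. *IEEE Trans. Inform. Theory* **57**, 4903-4925.

Sellke, T. & Siegmund, D. (1983). Sequential analysis of the proportional hazards model. *Biometrika* **70**, 315-326.

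Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* **13**, 163-177.
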